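\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ie}{I_\epsilon}

\begin{document}

\title{The exact high-SNR price of graceful degradation for a Gaussian source over parallel wiretap channels with perfect secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of a Gaussian source over $m$ parallel Gaussian channels whose common signal to noise ratio (SNR) is unknown to the transmitter. An eavesdropper observes, at any SNR, an unknown set of $t$ channels from a given family, in which no channel is tapped for certain. The source bandwidth matches the remaining $m-t$ channels. We show that a single code can leak exactly nothing and still have distortion of order $1/\mathrm{SNR}$, and we determine what this costs. For every leakage rate, including zero, the infimum over all codes of the high-SNR ratio between the distortion and the optimum for known SNR is a constant $\Gamma$ defined by the minors of frames. If any $t$ channels can be tapped, then $\Gamma\ge\binom mt^{1/(m-t)}$, with equality when $\min(t,m-t)\le2$ and to within $0.71$ dB otherwise. For this eavesdropper we also show that codes which are asymptotically optimal at a design SNR gain nothing at any fixed higher SNR.
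\end{abstract}

\section{Introduction, System Model and Problem Statement}

A Gaussian source can be sent over a Gaussian channel of the same bandwidth without knowing the SNR, and nothing is lost: uncoded transmission is optimal at all SNRs at once \cite{goblick}. Wilson and Narayanan \cite{wn} asked how much of this robustness survives an eavesdropper. For a positive leakage rate they gave a hybrid scheme whose distortion falls as $1/\mathrm{SNR}$, at a constant gap from the optimum for known SNR. They left open whether such graceful degradation is possible with perfect secrecy.

Perfect secrecy, meaning a leakage of exactly zero, makes the noise at the eavesdropper irrelevant. The Gaussian characteristic function has no zeros, so a signal plus independent Gaussian noise is independent of the source only if the signal itself is. On a single channel nothing can then be sent. (This argument does not apply to a leakage that merely tends to zero.) The question has content when the eavesdropper misses a part of the transmission, such as some tones or paths, and the transmitter does not know which part. In this work we answer it for that setting, and we find the smallest possible gap.

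There are $m$ parallel channels, of which $t$ are tapped, where $1\le t<m$. We put $k=m-t$. The tapped set $T$ belongs to a known nonempty family $\cT$ of $t$-element subsets of $\{1,\dots,m\}$. \emph{We assume throughout that no channel belongs to every set in $\cT$.} Hence $J:=|\cT|\ge2$. The main example is the \emph{threshold family} of all $J=\binom mt$ subsets. The letter $S$ always denotes the complement of $T$, and $\cS$ is the family of these complements. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

A \emph{code} of blocklength $n$ is an arbitrary randomized map from the source $\V\sim\mathcal N(0,I_{kn})$ to the input $\X=(\X_1,\dots,\X_m)$, where $\X_i\in\R^n$ and $E\|\X_i\|^2\le n$. Thus the source bandwidth is matched to the untapped channels. There is no shared key. The intended receiver and the eavesdropper observe
\begin{equation*}
\Y=\X+\sigma\W,\qquad \Y_e=\X_T+\sigma_e\W_e,
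\end{equation*}
where $\X_T=(\X_i)_{i\in T}$ and the noises are standard Gaussian and independent of $(\V,\X)$. The receiver knows its SNR $s=\sigma^{-2}$ and attains the distortion
\begin{equation*}
D(s)=\frac1{kn}E\big\|\V-E[\V|\Y]\big\|^2 .
\end{equation*}
The transmitter knows none of $\sigma$, $\sigma_e$ and $T$. The code has \emph{leakage rate at most $\Ie$} if $I(\V;\Y_e)\le kn\Ie$ for all $\sigma_e>0$ and $T\in\cT$. By data processing and lower semicontinuity, this is the same as
\begin{equation*}
I(\V;\X_T)\le kn\Ie\quad\text{for all }T\in\cT .
\end{equation*}
Perfect secrecy is the case $\Ie=0$. In that case it would make no difference if $\sigma_e$ were known.

We recall in Section~\ref{sec:simple} that every such code satisfies $D(s)\ge D^*(s):=e^{-2\Ie}/(1+s)$. Codes designed for a known $s$ approach this bound for every $s$ if $\Ie=0$, and for all large $s$ otherwise. We therefore define the \emph{loss} of a code as
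\begin{equation*}
G(s)=D(s)/D^*(s)\ge1 .
\end{equation*}
A code with bounded loss has distortion exponent $-1$, which is the graceful degradation required in \cite{wn}. Our problem is to find the smallest loss that one code can sustain as $s\to\infty$.

The answer is a constant from linear algebra. A \emph{frame of order $d$} is a real $kd\times md$ matrix $U=(U_1,\dots,U_m)$ with orthonormal rows, split into $m$ blocks of $d$ columns. For any matrix split in this way, $U_S$ denotes the submatrix $(U_i)_{i\in S}$. Let
\begin{equation*}
\gamma(U)=\max_{S\in\cS}|\det U_S|^{-2/(kd)},\qquad \Gamma=\inf\gamma(U),
\end{equation*}
where the infimum is over frames of all orders. A generic frame shows that $\Gamma<\infty$.

\begin{theorem}\label{th:main}
Let $\Ie\ge0$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is a code with leakage rate at most $\Ie$ and $\limsup_{s\to\infty}G(s)\le\Gamma+\delta$.
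\item[(b)] Every code with leakage rate at most $\Ie$, of any blocklength, has $\liminf_{s\to\infty}G(s)\ge\Gamma$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:gamma}
We always have $\Gamma\ge J^{1/k}$. Equality holds if $\cS$ is the set of bases of a regular matroid, and for the threshold family if $\min(t,k)\le2$. For every threshold family,
\begin{equation*}
0\le\log\Gamma-\frac1k\log\binom mt\le\min\Big\{0.163,\ \frac{2+\log k}{4k}\Big\}.
\end{equation*}
\end{theorem}

Not knowing the tapped set costs nothing if the SNR is known. Not knowing the SNR costs nothing under perfect secrecy if the tapped set is known, since one can send the source uncoded on the other channels. The theorems show that the two uncertainties together cost at least $\frac12\log J$ nats per use of the $m$ channels. For $t=m-1$ the loss is exactly $m$. This is the factor by which the noise grows when a secret is recovered as the modular sum of $m$ noisy shares, and no code can avoid it.

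Theorem~\ref{th:main} fixes the code and lets the SNR grow. The next two bounds hold at finite SNRs and do not involve the blocklength.

\begin{theorem}\label{th:range}
Let $s_0>0$, $\lambda>1$, and let $L\ge1$ be an integer. For every code with leakage rate at most $\Ie$, the number $G_{\max}=\max_{0\le j\le L}G(\lambda^js_0)$ satisfies
\begin{equation*}
G_{\max}^{\,L+m}\ge\big[J^{1/k}(1-1/\lambda)\big]^L(1+1/s_0)^{-t/k}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{th:design}
For the threshold family, every code with leakage rate at most $\Ie$ satisfies, for all $s\ge s_d>0$,
\begin{equation*}
D(s)\ge\frac{D^*(s_d)}{1+\frac mk\big(G(s_d)^{k/t}-1\big)\,s/s_d}.
\end{equation*}
\end{theorem}

Wilson and Narayanan sought codes that are optimal at a design SNR $s_d$ and also improve above it. By Theorem~\ref{th:design}, if $G(s_d)\to1$ along a sequence of codes, then $\liminf D(s)\ge D^*(s_d)$ for each $s>s_d$. For the threshold eavesdropper, either goal can be met with perfect secrecy, but not both.

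We now describe the closest earlier work. The wiretap channel is due to Wyner \cite{wyner}, its Gaussian form was solved in \cite{lh}, and lossy transmission at a known SNR was treated by Yamamoto \cite{yamamoto}. Eavesdroppers who select their observations, or whose channel is unknown, were studied for digital messages in \cite{ow,liang,hy}. Secure hybrid and uncoded schemes were developed after \cite{wn} in \cite{bp,vps}, and with a shared key in \cite{yll}. Without secrecy, the limits of one code at several SNRs were studied in \cite{ziv,mp,rfz}, where the obstacle is a bandwidth mismatch. Like \cite{rfz}, our Theorem~\ref{th:range} uses the entropy power inequality. Real numbers can be shared with perfect secrecy by arithmetic modulo one \cite{ck,dc}, but those works have no channel noise. The linear analog schemes of \cite{sma,mh} tolerate small perturbations and leak a positive amount. We know of no earlier determination of the least noise amplification over all perfectly secure codes. Determinants of subframes appear in analog erasure coding \cite{hzg}, and the frames used for the equality cases of Theorem~\ref{th:gamma} are classical.

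\section{A Separation Based Scheme and a Linear Scheme}\label{sec:simple}

We first record the bound for known SNR. Let $h_0(s)=\frac n2\log 2\pi e(1+\sigma^2)$, which is an upper bound on each $h(\Y_i)$. For any code and any $T\in\cT$,
\begin{align*}
\frac{kn}2\log\frac1{D(s)}
&\stackrel{(a)}{\le} I(\V;\Y_T)+I(\V;\Y_S|\Y_T)\\
&\stackrel{(b)}{\le} kn\Ie+h(\Y_S|\Y_T)-\frac{kn}2\log2\pi e\sigma^2 .
\end{align*}
Here $(a)$ is the rate distortion bound, and $(b)$ uses the leakage constraint and $h(\Y_S|\Y_T,\V)\ge h(\sigma\W_S)$. Rearranging gives
\begin{equation}\label{eq:cond}
h(\Y_S|\Y_T)\ge kh_0(s)-\frac{kn}2\log G(s).
\end{equation}
In particular $G(s)\ge1$. Every $i$ lies in some $S\in\cS$, so (\ref{eq:cond}) and the chain rule give $h(\Y_i|(\Y_l)_{l\ne i})\ge h_0(s)-\frac{kn}2\log G(s)$. The sum of these entropies over $i$ is at most $h(\Y)$. Hence the deficit $\Delta(s):=mh_0(s)-h(\Y)$ satisfies
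\begin{equation}\label{eq:deficit}
0\le\Delta(s)\le\frac{mkn}2\log G(s).
\end{equation}

\subsection{Separation based scheme}

Let $C=\frac12\log(1+s)$ for a known $s$, and suppose that $\theta:=k\Ie/(tC)\le1$. Fix a $k\times m$ Vandermonde matrix over a finite field. Encode $k$ data symbols as a uniformly random $m$-tuple having them as its syndrome. Any $t$ entries of this tuple are exactly independent of the data \cite{ow}. In a fraction $\theta$ of the tuples, send $m$ data symbols in the clear instead. Send the $i$th entries of all tuples over channel $i$ with a code of rate close to $C$. The leakage is at most $\theta tnC=kn\Ie$, and the rate per source sample approaches $C+\Ie$. With a vector quantizer of this rate, the distortion approaches $D^*(s)$ as $n\to\infty$. It never falls below the quantization error, so the loss of each such code is unbounded.

\subsection{A linear scheme}

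Let $U$ be a frame of order $n$ with $\gamma(U)<\infty$, and let $\Zv\sim\mathcal N(0,I_{mn})$ be generated by the transmitter. Send
\begin{equation*}
\X=U^{\top}\V+(I-U^{\top}U)\Zv .
\end{equation*}
Then $\X\sim\mathcal N(0,I_{mn})$ and $\V=U\X$, so $D(s)=1/(1+s)$ for all $s$. Since $\V=U_T\X_T+U_S\X_S$, we have $I(\V;\X_T)=-\log|\det U_S|$. This code therefore has
\begin{equation}\label{eq:linear}
\Ie=\tfrac12\log\gamma(U),\qquad G(s)=\gamma(U)\quad\text{for all }s.
\end{equation}
This explains the constant $\Gamma$. In the next section we remove the leakage completely, while keeping almost the same loss at high SNR.

\section{Hybrid Scheme Using Coset Coding on a Torus}\label{sec:hybrid}

Here we prove Theorem~\ref{th:main}(a). Let $\Tor=\R/\Z$. A vector $\ev\in\Tor^{kn}$ can be hidden perfectly by sending a random solution of $A\uv=\ev$, where $A$ is an integer matrix with nonsingular $A_S$. To imitate a good frame we take $A\approx qU$ with $q$ large. This amplifies the noise by a factor $q$. However, it also leaves $|\det A_S|$ solutions for each value of $\uv_T$. We recover the loss by hiding a digital index in the choice among these solutions, for all $T$ at once.

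The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:integer}
Let $2^n\ge m$, let $U$ be a frame of order $n$, and let $\varepsilon>0$. For arbitrarily large integers $q$ there are an integer $kn\times mn$ matrix $A$ and an integer row $b$ of length $mn$ such that $\|A/q-U\|\le\varepsilon$ and, for every $S\in\cS$, the matrix $\binom{A_S}{b_S}$ has rank $kn$ modulo every prime.
\end{lemma}

Fix $\eta>0$ and a frame with $\gamma\le\Gamma+\eta$. The direct sum of two frames, taken block by block, is a frame, and $|\det U_S|$ is multiplicative under this operation. Taking direct sums of copies, we get frames $U$ of arbitrarily large order $n$ with the same $\gamma$. Fix such a large $n$. Apply Lemma~\ref{lem:integer} with $\varepsilon$ small and then $q$ large, and put $a_S=|\det A_S|$. We may assume that
\begin{equation}\label{eq:sizes}
\|A\|^2\le(1+\eta)q^2kn,\qquad
M:=\Big\lfloor\frac{\min_Sa_S}{2J}\Big\rfloor\ge\frac{q^{kn}\gamma^{-kn/2}}{8J}.
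\end{equation}
Also put $M'=\lfloor e^{kn\Ie}\rfloor\ge\frac12e^{kn\Ie}$.

\subsection{The secrecy code}

The kernel $F_S$ of $A_S$ on $\Tor^{kn}$ is a group of order $a_S$. The map $b_S:F_S\to\Tor$ is injective, because an element of prime order $p$ in its kernel would give a null vector of $\binom{A_S}{b_S}$ modulo $p$. So $b_S$ maps $F_S$ bijectively onto $a_S^{-1}\Z/\Z$.

Let $w$ be the density on $\Tor$ of a sum of $J$ independent variables, one uniform on $[0,1/a_S)$ for each $S\in\cS$. Such sums are familiar from dithered quantization \cite{gs}. The function $w$ is continuous and vanishes outside $[0,1/(2M)]$. Its average over any coset of $a_S^{-1}\Z/\Z$ equals one, since this holds for the uniform density on $[0,1/a_S)$ and is preserved by convolution.

For $\ev\in\Tor^{kn}$, let $\pi_{\ev}$ be the uniform distribution on the coset $\{\uv\in\Tor^{mn}:A\uv=\ev\}$. For $\mu\in\{0,\dots,M-1\}$, define
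\begin{equation*}
\pi_{\ev,\mu}(d\uv)=w(b\uv-\mu/M)\,\pi_{\ev}(d\uv).
\end{equation*}
Fix $T\in\cT$. Choose $\uv_T$ uniformly, and then choose $\uv_S$ uniformly among the solutions of $A_S\uv_S=\ev-A_T\uv_T$. The resulting law is invariant under translation by $\ker A$, so it is $\pi_{\ev}$. Given $\uv_T$, the variable $b\uv$ is therefore uniform on a coset of $a_S^{-1}\Z/\Z$, and $w(b\uv-\mu/M)$ has conditional mean one. It follows that $\pi_{\ev,\mu}$ is a probability measure under which \emph{$\uv_T$ is exactly uniform, for every $\ev$, $\mu$ and $T$.}

To use the permitted leakage, fix one scalar coordinate $u^*$ of $\uv$ in a channel that belongs to some $T\in\cT$. For $\mu'\in\{0,\dots,M'-1\}$, let $\pi_{\ev,\mu,\mu'}$ be $\pi_{\ev,\mu}$ conditioned on $u^*\in[\mu'/M',(\mu'+1)/M')$. This event has probability $1/M'$. Hence every $\uv_T$ has density at most $M'$ under $\pi_{\ev,\mu,\mu'}$. If $(\ev,\mu,\mu')$ is any function of $\V$ and $\uv\sim\pi_{\ev,\mu,\mu'}$, comparison with the uniform distribution gives
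\begin{equation}\label{eq:leak}
I(\V;\uv_T)\le\log M'\le kn\Ie .
\end{equation}
For $\Ie=0$ we have $M'=1$, and the leakage is exactly zero.

\subsection{The encoder}

Truncating the source would cause an error floor, so we compress its tails. Let $R=\sqrt{(1+\eta)kn}$. Put $\rho(x)=x$ for $x\le R$, and $\rho(x)=R+1-(1+x-R)^{-1}$ for $x>R$. The map $\phi(v)=\rho(\|v\|)v/\|v\|$ is a bijection from $\R^{kn}$ onto the open ball $\mathcal B$ of radius $R+1$. Its inverse has radial and tangential derivatives $1/\rho'(x)$ and $x/\rho(x)$ at radius $\rho(x)$. Hence $\phi^{-1}$ is Lipschitz on the ball of radius $\rho(x)$, with constant
\begin{equation*}
\Lambda(x)=\big(1+(x-R)^+\big)^2 .
\end{equation*}
For large $n$ we have $\mathrm{vol}(\mathcal B)\le(2\pi e(1+\eta)^2)^{kn/2}$.

Define $\kappa$ by $\kappa^{kn}=2\,\mathrm{vol}(\mathcal B)/(MM')$. As $q\to\infty$ we have $\kappa\to0$, so for large $q$ at most $MM'$ cells of the grid $\kappa\Z^{kn}$ meet $\mathcal B$. Give them distinct labels $(\mu,\mu')$. The encoder writes
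\begin{equation*}
\phi(\V)=\V_q+(1+\eta)\kappa\,\ev,\qquad \V_q\in\kappa\Z^{kn},\quad \ev\in\big[0,\tfrac1{1+\eta}\big)^{kn}.
\end{equation*}
It takes the label $(\mu,\mu')$ of the cell and draws $\uv=(\uv_1,\dots,\uv_m)$ from $\pi_{\ev,\mu,\mu'}$.

It remains to shape the input. Let $\beta^2=2\pi e/(1+\eta)$. For large $n$, the ball of radius $\sqrt n$ in $\R^n$ has volume greater than $\beta^n$. If $r$ is a large multiple of $M'$, this ball therefore contains $r^n$ disjoint closed cubes of side $\beta/r$, parallel to the axes. Cut $[0,1)^n$ into $r^n$ half-open cubes of side $1/r$. Let $\chi$ scale each of them by $\beta$ and translate it into its own closed cube. The encoder sends $\X_i=\chi(\uv_i)$. Then $\|\X_i\|^2\le n$ always, and (\ref{eq:leak}) gives the leakage constraint.

\subsection{The distortion}

There is a constant $c>0$, depending on the code but not on $\sigma$, such that the following steps succeed whenever $\sigma\|\W\|\le c$. The receiver finds the cube nearest to each $\Y_i$, which reveals $\mu'$. It undoes the scaling and translation to get $\hat\uv=\uv+\sigma\W/\beta$. It reads $\mu$ from $b\hat\uv$, since the arcs $\mu/M+[0,1/(2M)]$ are separated. It lifts $A\hat\uv$ from the torus to the real vector $\ev+\sigma A\W/\beta$, using the gap in the range of each coordinate of $\ev$. Altogether it obtains
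\begin{equation*}
\phi(\V)+\sigma\widetilde\W,\qquad\text{where }\widetilde\W=(1+\eta)\kappa A\W/\beta .
\end{equation*}
By (\ref{eq:sizes}) and the definitions of $\kappa$ and $\beta$,
\begin{equation}\label{eq:noise}
\frac1{kn}E\|\widetilde\W\|^2\le(1+\eta)^3\frac{\kappa^2q^2}{\beta^2}\le(1+\eta)^6(32J)^{2/(kn)}\gamma\,e^{-2\Ie}.
\end{equation}
If these steps produce a vector of norm at most $\rho(\log s)$, the receiver applies $\phi^{-1}$ to get $\hat\V$. Otherwise it sets $\hat\V=0$.

Consider the event that $\|\V\|\le\log s-1$ and $\|\W\|\le\log s$. For large $s$, on this event we have $\sigma\|\W\|\le c$ and
\begin{equation*}
\sigma\|\widetilde\W\|\le1/\Lambda(\log s)\le\rho(\|\V\|+1)-\rho(\|\V\|).
\end{equation*}
Hence $\|\hat\V-\V\|\le\Lambda(\|\V\|+1)\,\sigma\|\widetilde\W\|$ there. The probability of the complement decays faster than any power of $s$, and $\|\hat\V\|\le\log s$ always. So the complement contributes $o(1/s)$ to the distortion. Since $\V$ and $\W$ are independent, (\ref{eq:noise}) gives
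\begin{equation*}
\limsup_{s\to\infty}G(s)\le E\big[\Lambda(\|\V\|+1)^2\big]\,(1+\eta)^6(32J)^{2/(kn)}(\Gamma+\eta).
\end{equation*}
The expectation tends to one as $n\to\infty$, because $P(\|\V\|>\sqrt{kn}+x)\le e^{-x^2/2}$ and $R-\sqrt{kn}\to\infty$. Taking $\eta$ small and then $n$ large proves Theorem~\ref{th:main}(a).

\section{Outer Bound for a Fixed Code}\label{sec:outer}

We now prove Theorem~\ref{th:main}(b). No regularity of the encoder is assumed. We show that a finite loss forces the receiver's estimator to be nearly affine at some small scale. Secrecy then bounds the minors of its slope from below, and the slopes supply a frame.

We use two standard facts, proved in the Appendix in the form needed. The second is a case of Dorronsoro's theorem \cite{dorronsoro}. Differential entropy is taken to be $-\infty$ when there is no density.

\begin{lemma}\label{lem:usc}
If random vectors $(\xi_j,\omega_j)$ converge in distribution to $(\xi,\omega)$ and $\sup_jE\|\xi_j\|^2<\infty$, then $\limsup_jh(\xi_j|\omega_j)\le h(\xi|\omega)$.
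\end{lemma}

\begin{lemma}\label{lem:affine}
Let $g$ be a smooth vector valued function on a closed cube $Q_0$ of side $\ell_0$. Let $\mathcal D_i$ be the partition of $Q_0$ into cubes of side $\ell_i=2^{-i}\ell_0$, and let $g_Q$ be the best affine approximation to $g$ in $L^2(Q)$. Then
\begin{equation*}
\sum_{i\ge0}\ell_i^{-2}\sum_{Q\in\mathcal D_i}\int_Q\|g-g_Q\|^2\le6\int_{Q_0}\|\nabla g\|^2 .
\end{equation*}
\end{lemma}

Fix a code and put $N=mn$. Let $K=\liminf_{s\to\infty}sD(s)$, so that $\liminf G(s)=Ke^{2\Ie}$. We may assume $K<\infty$. From now on, $s$ runs through a sequence tending to infinity along which $sD(s)\to K$.

\subsection{The input has a density}

By (\ref{eq:deficit}), $h(\Y)$ is bounded below along this sequence. Lemma~\ref{lem:usc} gives $h(\X)>-\infty$. So $\X$ has a density $f$, and $h(\X_T)$ and $h(\X_S)$ are finite. We have $h(\X_T)\ge h(\X)-h(\X_S)$, and the power constraint gives $h(\X_S)\le h(\V)$. Therefore
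\begin{equation}\label{eq:lower}
h(\V,\X_T)=h(\V)+h(\X_T)-I(\V;\X_T)\ge h(\X)-kn\Ie .
\end{equation}

\subsection{The gradient of the estimator}

Let $f_\sigma$ be the density of $\Y$, and let $g(y)=E[\V|\Y=y]$. Both are smooth, and differentiation of the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\nabla g(y)=s\,\mathrm{Cov}(\V,\X|\Y=y),\qquad
s\,\mathrm{Cov}(\X|\Y=y)=I+\sigma^2\nabla^2\log f_\sigma(y).
\end{equation}
For an integer $j\ge2$, tile $\R^N$ by cubes of side $4^j\sigma$. Call a cube \emph{good} if, on that cube,
\begin{equation*}
\sup f_\sigma\le(1+1/j)\inf f_\sigma\quad\text{and}\quad s\,\mathrm{Cov}(\X|\Y=y)\preceq(1+1/j)I .
\end{equation*}

Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. Then $\int|f(x+\sigma v)-f(x)|e^{-\|v\|^2/4}dv\to0$ as $\sigma\to0$ \cite[Ch.~III]{stein}. For $z$ in a compact set, the standard Gaussian density at $z-v$ and its first two derivatives are $O(e^{-\|v\|^2/4})$. Hence $z\mapsto f_\sigma(x+\sigma z)$ converges to the constant $f(x)$, together with two derivatives, uniformly on compact sets. (A similar localization is used in \cite{wv}.) Almost every value of $\X$ is such a point. So for fixed $j$, the probability that $\Y$ lies in a good cube tends to one.

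For each $j$, choose $\sigma=\sigma_j$ from our sequence so that $4^j\sigma\le1/j$ and this probability $p_j$ is at least $1-1/j$. We write $E_j$, $H_j$ and $h_j$ for expectation and entropies conditioned on $\Y$ lying in a good cube. By (\ref{eq:tweedie}) and the Cauchy--Schwarz inequality, on a good cube
\begin{equation*}
\|\nabla g(y)\|^2\le(1+1/j)\,s\,\mathrm{tr}\,\mathrm{Cov}(\V|\Y=y).
\end{equation*}
Thus, as $j\to\infty$,
\begin{equation}\label{eq:energy}
E_j\|\nabla g(\Y)\|^2\le knK+o(1),\qquad E_j\|\V-g(\Y)\|^2+E_j\|\X-\Y\|^2=O(\sigma^2).
\end{equation}

\subsection{A scale at which the estimator is affine}

Apply Lemma~\ref{lem:affine} on each good cube, weight the inequality by the infimum of $f_\sigma$ on that cube, and sum over the cubes. One of the levels $i=1,\dots,j$ carries at most a fraction $1/j$ of the total. Let $\ell=2^{-i}4^j\sigma$ be its side length, so that $2^j\sigma\le\ell\le1/j$. Let $Q$ be the cube of this level that contains $\Y$. By (\ref{eq:energy}),
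\begin{equation}\label{eq:flat}
E_j\|g(\Y)-g_Q(\Y)\|^2=O(\ell^2/j).
\end{equation}
Write $g_Q(y)=v_Q+A_Q(y-c_Q)$, where $c_Q$ is the centre of $Q$. Put $\Theta_j=(\Y-c_Q)/\ell$. Given $Q$, the density of $\Theta_j$ on $[-\frac12,\frac12]^N$ is within a factor $1+1/j$ of one.

Let $\zeta$ be a smooth function with integral one and compact support inside this unit cube. Integration by parts gives
\begin{equation*}
A_Q=\int\zeta(\theta)\,\nabla g(c_Q+\ell\theta)\,d\theta+\frac1\ell\int(g-g_Q)(c_Q+\ell\theta)\,\nabla\zeta(\theta)^{\top}d\theta .
\end{equation*}
The second term tends to zero in mean square, by (\ref{eq:flat}). The Cauchy--Schwarz inequality and (\ref{eq:energy}) bound the mean square of the first by $knK\int\zeta^2+o(1)$. Since $\int\zeta^2$ can be arbitrarily close to one,
\begin{equation*}
\limsup_jE_j\|A_Q\|^2\le knK .
\end{equation*}
Pass to a subsequence along which $(A_Q,\Theta_j)$ converges in distribution to a pair $(B,\Theta)$. Here $B$ is a random $kn\times mn$ matrix with
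\begin{equation}\label{eq:slope}
E\|B\|^2\le knK .
\end{equation}

\subsection{Secrecy bounds the minors}

Fix $T\in\cT$, and define the $N$-dimensional vector
\begin{equation*}
\xi_j=\ell^{-1}\big(\V-v_Q,\ \X_T-(c_Q)_T\big).
\end{equation*}
By (\ref{eq:energy}), (\ref{eq:flat}) and $\sigma/\ell\le2^{-j}$, the difference between $\xi_j$ and $(A_Q\Theta_j,(\Theta_j)_T)$ tends to zero in mean square. In particular $\xi_j$ has bounded second moments. We obtain
\begin{equation}\label{eq:local}
\limsup_jh_j(\xi_j|Q)\stackrel{(a)}{\le}\limsup_jh_j(\xi_j|A_Q)\stackrel{(b)}{\le}h(B\Theta,\Theta_T|B)\stackrel{(c)}{\le}E\log|\det B_S| .
\end{equation}
Here $(a)$ holds because $A_Q$ is a function of $Q$, and $(b)$ is Lemma~\ref{lem:usc}. For $(c)$, note that given $B$ the vector $(B\Theta,\Theta_T)$ lies in a linear image of the unit cube, whose volume is $|\det B_S|$.

Next,
\begin{equation}\label{eq:split}
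h_j(\V,\X_T)\le H_j(Q)+N\log\ell+h_j(\xi_j|Q).
\end{equation}
The sum $H_j(Q)+N\log\ell$ is the differential entropy of a point drawn uniformly from the random cube $Q$. This point converges in distribution to $\X$ and has bounded second moments. By Lemma~\ref{lem:usc}, the sum is at most $h(\X)+o(1)$.

Finally we remove the conditioning. Since $E\|(\V,\X_T)\|^2\le N$, the Gaussian entropy bound on the complementary event gives
\begin{equation*}
h(\V,\X_T)\le H_b(p_j)+p_j\,h_j(\V,\X_T)+(1-p_j)\frac N2\log\frac{2\pi e}{1-p_j},
\end{equation*}
where $H_b$ is the binary entropy. Hence $h(\V,\X_T)\le\liminf_jh_j(\V,\X_T)$. With (\ref{eq:local}) and (\ref{eq:split}), this gives $h(\V,\X_T)\le h(\X)+E\log|\det B_S|$. Comparing with (\ref{eq:lower}), we find
\begin{equation}\label{eq:minors}
E\log|\det B_S|\ge-kn\Ie\quad\text{for all }S\in\cS .
\end{equation}

In particular $B$ has full row rank almost surely, and $K>0$. So $U=(BB^{\top})^{-1/2}B$ is a random frame of order $n$. By (\ref{eq:slope}), the arithmetic-geometric mean inequality and Jensen's inequality, $E\log\det(BB^{\top})\le kn\log K$. Then (\ref{eq:minors}) gives
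\begin{equation*}
-\frac2{kn}E\log|\det U_S|\le\log K+2\Ie\quad\text{for all }S\in\cS .
\end{equation*}
Take the direct sum of many independent copies of $U$. The law of large numbers, applied to each of the finitely many sets $S$, shows that $\Gamma\le Ke^{2\Ie}$. This completes the proof of Theorem~\ref{th:main}.

\section{Outer Bounds at Finite SNR}\label{sec:finite}

\subsection{Proof of Theorem~\ref{th:range}}

Let $\Y'$ be the output at SNR $s'=\lambda s$. We may write $\Y=\Y'+\tau\Zv$, where $\tau^2=\sigma^2(1-1/\lambda)$ and $\Zv$ is an independent standard Gaussian vector. Put $\mathsf N(\cdot)=\exp(\frac2nh(\cdot|\V))$, with the value one for an empty argument. Let $\mathbf R$ be a collection of vectors $\Y_l$ or $\Y'_l$ with distinct indices $l\ne i$. The conditional entropy power inequality \cite{egk} states that
\begin{equation*}
e^{\frac2nh(\Y_i|\mathbf R,\V)}\ge e^{\frac2nh(\Y'_i|\mathbf R,\V)}+2\pi e\tau^2 .
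\end{equation*}
Equivalently, $\mathsf N(\Y_i,\mathbf R)\ge\mathsf N(\Y'_i,\mathbf R)+2\pi e\tau^2\,\mathsf N(\mathbf R)$. Applying this for $i=1,\dots,m$ in turn gives
\begin{equation*}
\mathsf N(\Y)\ge\sum_{P\subseteq\{1,\dots,m\}}(2\pi e\tau^2)^{m-|P|}\,\mathsf N(\Y'_P)\ge(2\pi e\tau^2)^k\sum_{T\in\cT}\mathsf N(\Y'_T).
\end{equation*}
For each $T\in\cT$, the leakage and power constraints give
\begin{equation*}
h(\Y'_T|\V)\ge h(\Y')-h(\Y'_S)-kn\Ie\ge th_0(s')-\Delta(s')-kn\Ie .
\end{equation*}
Therefore
\begin{equation*}
h(\Y|\V)\ge\frac n2\log J+\frac{kn}2\log2\pi e\tau^2+th_0(s')-\Delta(s')-kn\Ie .
\end{equation*}
We insert this in $\frac{kn}2\log\frac1{D(s)}\le mh_0(s)-\Delta(s)-h(\Y|\V)$ and obtain
\begin{equation*}
\log G(s)\ge\log\big[J^{1/k}(1-1/\lambda)\big]-\frac tk\log\frac{1+1/s}{1+1/s'}-\frac2{kn}\big(\Delta(s')-\Delta(s)\big).
\end{equation*}
Sum over $s=\lambda^js_0$ for $0\le j<L$. The last two terms telescope. By (\ref{eq:deficit}), their total is at least $-\frac tk\log(1+1/s_0)-m\log G_{\max}$. This proves the theorem.

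\subsection{Proof of Theorem~\ref{th:design}}

We use two known concavity results, valid for any input with finite second moments. First, $I(\X;(\sqrt{s_i}\X_i+\W_i)_{i\le m})$ is concave in $(s_1,\dots,s_m)\in[0,\infty)^m$ \cite{pp}. Second, $\exp(\frac2{mn}h(\X+\sqrt u\,\W))$ is concave in $u$ \cite{costa}. Taking the perspective of the latter function shows that
\begin{equation*}
\alpha(s):=\exp\Big(\frac2{mn}I(\X;\Y)\Big)
\end{equation*}
is concave in $s$. It is also nondecreasing and at most $1+s$.

Let $\Y'$ be the output at SNR $ms/t$. Then
\begin{align*}
I(\X;\Y|\V)&\stackrel{(a)}{\ge}\frac1J\sum_TI(\X_T;\Y'_T|\V)\\
&\stackrel{(b)}{\ge}\frac1J\sum_TI(\X_T;\Y'_T)-kn\Ie\\
&\stackrel{(c)}{\ge}\frac tmI(\X;\Y')-kn\Ie .
\end{align*}
Here $(a)$ is the first concavity result, conditioned on $\V$, since $(s,\dots,s)$ is the average of the vectors $(ms/t)1_T$. Step $(b)$ is the leakage constraint. Step $(c)$ is Han's inequality $\frac1J\sum_Th(\Y'_T)\ge\frac tmh(\Y')$ \cite{ct}. Since $I(\V;\Y)=I(\X;\Y)-I(\X;\Y|\V)$, the rate distortion bound gives
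\begin{equation*}
1\le\Big(\frac{\alpha(ms/t)}{\alpha(s)}\Big)^{t/k}\le e^{2\Ie}\alpha(s)D(s)\le G(s).
\end{equation*}
Thus $D(s)\ge e^{-2\Ie}/\alpha(s)$ for every $s$, and $\alpha(ms_d/t)\le G(s_d)^{k/t}\alpha(s_d)$. Monotonicity and concavity now give, for $s\ge s_d$,
\begin{equation*}
\alpha(s)\le(1+s_d)\Big[1+\big(G(s_d)^{k/t}-1\big)\max\Big\{1,\frac{t(s-s_d)}{ks_d}\Big\}\Big].
\end{equation*}
The maximum is at most $ms/(ks_d)$, and the theorem follows.

\section{Evaluating the Constant}\label{sec:gamma}

Here we prove Theorem~\ref{th:gamma}. Apply Theorem~\ref{th:range} to the linear scheme (\ref{eq:linear}), and let $L\to\infty$ and then $\lambda\to\infty$. This gives $\gamma(U)\ge J^{1/k}$ for every frame, so $\Gamma\ge J^{1/k}$.

\emph{Regular matroids.} In this case there is a real $k\times m$ matrix $B$ whose maximal minors are $\pm1$ on $\cS$ and zero elsewhere. An example is the family of spanning trees of a connected graph whose edges are the channels. The Cauchy--Binet formula gives $\det BB^{\top}=J$. The frame $U=(BB^{\top})^{-1/2}B$ then has $|\det U_S|^2=1/J$ for all $S\in\cS$, so $\gamma(U)=J^{1/k}$. A row of ones covers the threshold family with $k=1$.

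\emph{The threshold family with $k=2$.} We use the classical construction of equi-isoclinic subspaces from anticommuting matrices \cite{ls}. Let $\Sigma_1,\dots,\Sigma_m$ be real symmetric matrices of some size $2d$ that anticommute in pairs and square to $I$. They have trace zero. Let $z_1,\dots,z_m\in\R^m$ be unit vectors with sum zero and pairwise inner products $-1/(m-1)$. Put $Z_i=\sum_lz_{il}\Sigma_l$. Then $(I+Z_i)/2$ is a projection of rank $d$, so $(I+Z_i)/m=U_iU_i^{\top}$ for some $2d\times d$ matrix $U_i$. These blocks form a frame, because $\sum_iZ_i=0$. For $S=\{i,j\}$, the matrix $U_SU_S^{\top}$ has the eigenvalues $(2\pm\|z_i+z_j\|)/m$, each $d$ times. Hence
\begin{equation*}
|\det U_S|^{2/d}=\frac{4-\|z_i+z_j\|^2}{m^2}=\frac2{m(m-1)}=\frac1J .
\end{equation*}

\emph{The threshold family with $t\le2$.} Complete one of the preceding threshold frames to an orthogonal matrix. Complementary minors of an orthogonal matrix have the same absolute value. So the added rows form a frame for the problem with $t$ and $k$ exchanged, again with $|\det U_S|^{2/d}=1/J$.

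\emph{All threshold families.} Let $B$ be a $k\times m$ matrix of independent standard Gaussian quaternions, each written as a real $4\times4$ matrix. Then $U=(BB^{\top})^{-1/2}B$ is a random frame of order four. By Gram--Schmidt over the quaternions, $\det(BB^{\top})^{1/4}$ is a product of chi-square variables with $4(j+t)$ degrees of freedom, $j=1,\dots,k$. The same holds for $\det(B_SB_S^{\top})^{1/4}$, with $4j$ degrees of freedom. We have $E\log\chi^2_{4j}=\log2+\psi(2j)$, where $\psi$ is the digamma function. Direct sums of independent copies and the law of large numbers give
\begin{equation*}
\log\Gamma\le\frac1k\sum_{j=1}^k\big[\psi(2j+2t)-\psi(2j)\big]\le\frac1k\log\binom mt+\frac1k\sum_{j=1}^k\Big(\frac1{4j}+\frac1{48j^2}\Big).
\end{equation*}
The second step uses $0<\log x-\psi(x)<\frac1{2x}+\frac1{12x^2}$. The last average is at most $(2+\log k)/(4k)$. It decreases in $k$ and is below $0.163$ at $k=3$. The cases $k\le2$ were settled above, so Theorem~\ref{th:gamma} is proved.

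The bound $J^{1/k}$ is not tight for every family. For $m=4$ and $\cT=\{\{1,2\},\{3,4\}\}$, the two matrices $U_SU_S^{\top}$ sum to the identity. Their determinants have product at most $4^{-2d}$, so $\Gamma\ge2>J^{1/k}$.

\section{Conclusion}

On parallel Gaussian channels with an unknown tapped set and matched bandwidth, perfect secrecy is compatible with graceful degradation. The least high-SNR loss over all codes is the frame constant $\Gamma$, and it is the same at every leakage rate. For the threshold eavesdropper, codes that are optimal at a design SNR cannot improve above it. Two questions are not settled here. For threshold families with $\min(t,k)\ge3$, we have evaluated $\Gamma$ only to within $0.71$ dB. Also, our analysis of the perfectly secure code is asymptotic in the SNR, and we have not determined the best loss over a bounded range of SNRs.

\appendix

\subsection*{Proof of Lemma~\ref{lem:integer}}

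Choose an integer matrix $A^1$ and an integer $q_1\ge1$ with $\|A^1/q_1-U\|\le\varepsilon/2$ and $\det A^1_S\ne0$ for all $S$. Let $\mathcal P$ be the finite set of primes that are at most $knJ$ or divide some $\det A^1_S$. Let $p\in\mathcal P$. Since $p^n\ge m$, there is a $k\times m$ Vandermonde matrix over $\mathbb F_{p^n}$ with distinct nodes. Written over $\mathbb F_p$, it is a $kn\times mn$ matrix whose submatrices indexed by $S\in\cS$ are invertible. By the Chinese remainder theorem, there is a whole residue class of integer matrices $A^0$ such that no prime in $\mathcal P$ divides any $\det A^0_S$.

Put $C_S=(A^1_S)^{-1}A^0_S$. The determinant of the matrix with rows $b_SC_S^i$, $0\le i<kn$, is a polynomial in $(A^0,b)$. It is not identically zero: take $C_S$ diagonal with distinct entries and $b_S=(1,\dots,1)$. A nonzero polynomial cannot vanish on a product of infinite arithmetic progressions. So we can choose $A^0$ in the residue class, and an integer row $b$, for which all $J$ of these determinants are nonzero. Then $b_S$ annihilates no complex eigenvector of $C_S$. It follows that
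\begin{equation*}
\binom{xA^1_S+A^0_S}{b_S}
\end{equation*}
has rank $kn$ for every complex $x$. Its maximal minors lie in $\Z[x]$ and have no common root. Hence some combination of them with coefficients in $\Z[x]$ is a nonzero integer $r_S$.

If a prime $p$ divides no $r_S$, the rank condition modulo $p$ holds for every integer $x$. Finitely many primes remain. For those in $\mathcal P$, it holds when $x\equiv0\pmod p$. For any other, the polynomial $\prod_S\det(xA^1_S+A^0_S)$ has degree exactly $knJ<p$ modulo $p$, so it is nonzero at some residue. By the Chinese remainder theorem, arbitrarily large integers $x$ meet all these conditions. For such a large $x$, take $A=xA^1+A^0$ and $q=xq_1$.

\subsection*{Proof of Lemma~\ref{lem:usc}}

Let $\nu$ be the probability density proportional to $e^{-\|x\|}$. Then
\begin{equation*}
h(\xi_j|\omega_j)=E[-\log\nu(\xi_j)]-D_{\mathrm{KL}}\big(P_{\xi_j,\omega_j}\,\|\,\nu\times P_{\omega_j}\big).
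\end{equation*}
The first term converges to $E[-\log\nu(\xi)]$, since bounded second moments make $\|\xi_j\|$ uniformly integrable. Relative entropy is jointly lower semicontinuous under weak convergence, and the claim follows.

\subsection*{Proof of Lemma~\ref{lem:affine}}

We may take $g$ scalar and $Q_0=[0,1]^N$. Expand $g$ in the orthonormal cosine basis, with frequencies $\omega\in\pi\{0,1,\dots\}^N$ and coefficients $\hat g_\omega$. Then $\int\|\nabla g\|^2=\sum_\omega\|\omega\|^2\hat g_\omega^2$. At level $i$, let $v$ be the part of the expansion with $\ell_i\|\omega\|\le1$. Two applications of the Poincar\'e inequality on each $Q\in\mathcal D_i$ give affine approximations to $v$ with total squared error at most
\begin{equation*}
\ell_i^4\int_{Q_0}\|\nabla^2v\|^2=\ell_i^4\sum_{\ell_i\|\omega\|\le1}\|\omega\|^4\hat g_\omega^2 .
\end{equation*}
Use the same affine functions for $g$. The $i$th term in the lemma is then at most
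\begin{equation*}
2\sum_{\omega\ne0}\|\omega\|^2\hat g_\omega^2\,\min\big\{(\ell_i\|\omega\|)^2,(\ell_i\|\omega\|)^{-2}\big\}.
\end{equation*}
For each $\omega$, the sum of the minima over $i$ is at most $8/3$. This proves the lemma.

\end{document}
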